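\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sqr}{\hfill$\square$}

\title{An Elementary Proof of the Tracking Error Bounds for the Semismooth Predictor Corrector Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-time controllers often have to follow the solution of a nonlinear program whose data change between samples. The semismooth predictor-corrector (SSPC) method of Liao-McPherson, Nicotra, and Kolmanovsky does this by solving linear systems, and their main theorem gives quadratic error bounds for its two steps. This paper proves that theorem from Taylor's formula and one kernel computation. A single expansion covers both steps. Semismoothness, Clarke's calculus, and Lipschitz stability theory are not used, and strict complementarity is not assumed. The argument also repairs a gap in the original proof at active set changes, and identifies exactly when the predictor bound holds without the theorem's proviso that the prediction lands near the new solution. We state explicitly that second derivatives must be locally Lipschitz. The original proof uses this tacitly, and an example shows that the theorem is false if it is omitted.
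\end{abstract}

\section{Introduction}
In model predictive control (MPC) and other forms of real-time optimization, a parameterized nonlinear program is solved again each time a measurement arrives. Consecutive problems are close to one another, so it is economical to update the previous solution with a few Newton-type steps. The analysis of such a scheme starts from a bound on the error after one update.

Under strict complementarity and the usual regularity conditions, the solution is a smooth function of the parameter \cite{fiacco}. Without strict complementarity it is in general only directionally differentiable \cite{jittorntrum} and piecewise smooth \cite{ralph}, and linear predictors are known to lose accuracy where the active set changes \cite{diehl}. In \cite{zavala,dinh,dontchev} tracking estimates were derived from Robinson's strong regularity \cite{robinson}, for schemes whose subproblems retain the inequalities. A predictor based on semiderivatives was studied in \cite{warmstart}, and recent work \cite{nurkanovic} treats complementarity constraints.

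In \cite{sspc} Liao-McPherson, Nicotra, and Kolmanovsky introduced the semismooth predictor-corrector (SSPC) method, whose subproblems are linear equations. Their main result, \cite[Theorem 2]{sspc}, bounds the errors of both steps quadratically. Its proof draws on strong semismoothness and CD regularity of the reformulated optimality conditions \cite{qijiang}, a perturbation result for generalized Jacobians \cite{qisun}, and the Lipschitz stability of strongly regular solutions. It then estimates the two steps separately. The sequel \cite{ecc} states a variant of the bounds and refers back to that argument. We know of no other proof.

In this paper we prove the theorem without those four results. We apply Taylor's formula to a smooth piece of the optimality conditions, once at the current iterate and once at the new solution, and subtract. The corrector is the special case in which the parameter does not move.

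Two points about the statement need care. First, quadratic bounds require more smoothness than is listed in \cite{sspc}; we state the hypothesis on which its proof relies as Assumption~\ref{ass:smooth}. Second, the theorem asserts its bounds under the proviso that the prediction lies in a neighbourhood of the new solution. The proof in \cite{sspc} claims the predictor bound without using this proviso, and that stronger claim is false. We prove the theorem with its proviso, and characterize the points at which the proviso can be removed.

Our tools are classical. Viewing a nonsmooth Newton step as an ordinary one for an active smooth piece is due to Kojima and Shindo \cite{kojima}. Nonsingularity of the iteration matrices and the quadratic rate at a fixed parameter are in \cite{qijiang}, and the kernel computation that we reproduce is a standard one, see e.g., \cite{izmailov}. Expanding the solution piece by piece is familiar from \cite{jittorntrum,ralph}. What we add is their combination into one short argument, together with the treatment of steps that cross an active set change.

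Section~\ref{ss:problem} gives the setting and Section~\ref{ss:pieces} introduces the smooth pieces. Section~\ref{ss:steps} recalls the method and states the results. Section~\ref{ss:examples} shows by example that the hypotheses are needed, and Section~\ref{ss:conclusions} concludes. The proofs are in the appendix.

\section{Problem formulation and background} \label{ss:problem}
Following \cite{sspc}, we study the program
\begin{equation} \label{eq:NLP}
\min_{z\in\reals^n} f(z,p) \quad \mathrm{s.t.}\quad g(z,p)=0,\quad c(z,p)\leq 0,
\end{equation}
with $m$ equalities and $q$ inequalities. Its Lagrangian is $L=f+\lambda^Tg+v^Tc$, and we write $x=(z,\lambda,v)$. The set $S(p)$ of KKT points consists of those $x$ for which
\begin{equation}
\nabla_zL=0,\quad g=0,\quad c\leq0,\quad v\geq0,\quad v^Tc=0.
\end{equation}
All norms are Euclidean or induced by the Euclidean norm.

A KKT point satisfies the linear independence constraint qualification (LICQ) if the rows of $\nabla_zg$, together with the rows $\nabla_zc_i$ for which $c_i=0$, are linearly independent. It satisfies the strong second order sufficient condition (SSOSC) if $u^T\nabla_z^2L\,u>0$ for every nonzero $u$ in\footnote{In \cite{sspc} this set is described with the inequalities $\nabla_zc_i\,u\leq0$ and $\nabla_zf^Tu\leq0$. The two descriptions agree because $\nabla_zL=0$.}
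\begin{equation}
\mathcal{K}_+=\{u~|~\nabla_zg\,u=0,~\nabla_zc_i\,u=0\text{ whenever }v_i>0\}.
\end{equation}
It satisfies strict complementarity if no index has $c_i=v_i=0$. Our first two assumptions are those of \cite{sspc}.

\begin{ass} \label{ass:P}
The parameter ranges over a compact convex set $\mathcal{P}\subset\reals^l$.
\end{ass}
\begin{ass} \label{ass:reg}
Every $x\in S(p)$, $p\in\mathcal{P}$, satisfies the LICQ and the SSOSC.
\end{ass}
\begin{ass} \label{ass:smooth}
The functions $\nabla_zL$, $g$, and $c$ are differentiable in $(x,p)$, with locally Lipschitz derivatives.
\end{ass}

\begin{rmk}
The data in \cite{sspc} are only declared to be $\mathcal{C}^2$ in $z$ and $\mathcal{C}^1$ in $p$. However, the proof there obtains strong semismoothness from \cite{qijiang}, which requires locally Lipschitz second derivatives, and uses it jointly in $(x,p)$. Assumption~\ref{ass:smooth} records this requirement. Section~\ref{ss:ex_smooth} shows that it cannot simply be omitted.
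\end{rmk}

The object being tracked is a solution trajectory, i.e., a continuous selection $x^*(p)\in S(p)$ defined for $p\in\mathcal{P}$ near the current parameter $p_{k-1}$. We write $x_k^*=x^*(p_k)$. Under the assumptions above, a locally unique trajectory passes through each KKT point \cite{robinson}. This fact only gives meaning to $x_k^*$; every estimate on the trajectory is proved below.

\section{Some concepts from piecewise smooth analysis} \label{ss:pieces}
The KKT points are the roots of the first of the mappings
\begin{equation} \label{eq:F}
F=\begin{bmatrix}\nabla_zL\\ g\\ \min(-c,v)\end{bmatrix},\quad
F_\gamma=\begin{bmatrix}\nabla_zL\\ g\\ -Cc+(I-C)v\end{bmatrix},
\end{equation}
where the minimum is taken componentwise, $\gamma\in[0,1]^q$ is a vector of weights, and $C=\mathrm{diag}(\gamma)$. We call $F_\gamma$ a smooth piece. On any ball, $\nabla F_\gamma$ is bounded and Lipschitz, with constants that do not depend on $\gamma$.

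The sign of the switching function $s(x,p)=v+c(z,p)$ decides which argument attains the minimum. Let $\Gamma(x,p)$ be the set of $\gamma\in[0,1]^q$ such that
\begin{equation} \label{eq:Gamma}
\gamma_i=1\text{ if }s_i(x,p)>0,\quad \gamma_i=0\text{ if }s_i(x,p)<0.
\end{equation}
This set is nonempty and compact, and
\begin{equation} \label{eq:agree}
F_\gamma(x,p)=F(x,p),\quad\forall\gamma\in\Gamma(x,p).
\end{equation}
The generalized Jacobians used by SSPC \cite[(12)--(14)]{sspc} are exactly the ordinary Jacobians $\nabla_xF_\gamma(x,p)$ and $\nabla_pF_\gamma(x,p)$, taken with a common $\gamma\in\Gamma(x,p)$.

Given a reference point $\bar x\in S(\bar p)$, $\bar p\in\mathcal{P}$, we put $\bar\Gamma=\Gamma(\bar x,\bar p)$ and define, for $\gamma\in\bar\Gamma$,
\begin{equation} \label{eq:BVM}
\begin{gathered}
B_\gamma=\nabla_xF_\gamma(\bar x,\bar p),\quad V_\gamma=\nabla_pF_\gamma(\bar x,\bar p),\\
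M_\gamma=-B_\gamma^{-1}V_\gamma.
\end{gathered}
\end{equation}
The inverse exists by Proposition~\ref{prp:properties} in the appendix. The matrix $M_\gamma$ is the sensitivity of the root of $F_\gamma$ to the parameter.

\section{Error bounds for the predictor and corrector} \label{ss:steps}
Given an estimate $x_{k-1}$ of $x^*_{k-1}$ and the increment $\Delta p_k=p_k-p_{k-1}$, SSPC computes a prediction and then corrects it:
\begin{subequations} \label{eq:pc}
\begin{align}
x_k^-&=x_{k-1}-\hat B_{k-1}^{-1}[F(x_{k-1},p_{k-1})+V_{k-1}\Delta p_k],\\
x_k&=x_k^--\hat E_k^{-1}F(x_k^-,p_k).
\end{align}
\end{subequations}
The matrices are
\begin{align*}
\hat B_{k-1}&=\nabla_xF_\gamma(x_{k-1},p_{k-1})+\Sigma_{k-1},\\
V_{k-1}&=\nabla_pF_\gamma(x_{k-1},p_{k-1}),\\
\hat E_k&=\nabla_xF_{\gamma^-}(x_k^-,p_k)+\Sigma_k,
\end{align*}
with arbitrary $\gamma\in\Gamma(x_{k-1},p_{k-1})$ and $\gamma^-\in\Gamma(x_k^-,p_k)$. The regularization terms may be any matrices that satisfy
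\begin{equation*}
\|\Sigma_{k-1}\|\leq\rho\|F(x_{k-1},p_{k-1})\|,\quad \|\Sigma_k\|\leq\rho\|F(x_k^-,p_k)\|
\end{equation*}
for a fixed $\rho\geq0$. This is the bound used in the proof in \cite{sspc}, and \cite[Algorithm 1]{sspc} enforces it. The errors are $e_k=x_k-x_k^*$ and $e_k^-=x_k^--x_k^*$.

The following is \cite[Theorem 2]{sspc}, with the dependence of the constants spelled out. The problem data, the trajectory, and $\rho$ are regarded as fixed.

\begin{thm} \label{thm:main}
Let Assumptions~\ref{ass:P}--\ref{ass:smooth} hold. There are neighbourhoods $\bar X_{k-1}$ of $x^*_{k-1}$ and $\bar T_{k-1}$ of $p_{k-1}$ and constants $\alpha,\beta,\sigma>0$, depending only on $(x^*_{k-1},p_{k-1})$, and a neighbourhood $Z_k$ of $x_k^*$ and a constant $\eta>0$, depending only on $(x_k^*,p_k)$, with the following property. If $x_{k-1}\in\bar X_{k-1}$ and $p_k\in\bar T_{k-1}$, the predictor is well defined. If moreover $x_k^-\in Z_k$, so is the corrector, and
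\begin{subequations} \label{eq:bounds}
\begin{gather}
\|e_k^-\|\leq\alpha\|e_{k-1}\|^2+\beta\|e_{k-1}\|\|\Delta p_k\|+\sigma\|\Delta p_k\|^2, \label{eq:pred_bound}\\
\|e_k\|\leq\eta\|e_k^-\|^2. \label{eq:corr_bound}
\end{gather}
\end{subequations}
This holds for every choice of weights and regularization terms allowed above.
\end{thm}
\begin{proof}
The proof is given in the appendix.
\end{proof}

The proof also finds the leading term of the predictor error. With $(x^*_{k-1},p_{k-1})$ as the reference point and any $\gamma^*\in\Gamma(x_k^*,p_k)$,
\begin{equation} \label{eq:error}
e_k^-=(M_\gamma-M_{\gamma^*})\Delta p_k+O\big((\|e_{k-1}\|+\|\Delta p_k\|)^2\big),
\end{equation}
whether or not $x_k^-\in Z_k$. A first order error can thus occur only if the predictor follows one piece while the solution follows another. This leads to a description of the points where the proviso is superfluous.

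\begin{cor} \label{cor:sharp}
Let Assumptions~\ref{ass:P}--\ref{ass:smooth} hold and take $(\bar x,\bar p)=(x^*_{k-1},p_{k-1})$. The neighbourhoods and constants in Theorem~\ref{thm:main} can be chosen so that \eqref{eq:pred_bound} holds without the proviso $x_k^-\in Z_k$ if and only if
\begin{equation} \label{eq:cond}
(M_\gamma-M_{\gamma'})(p-\bar p)=0,\quad\forall\gamma,\gamma'\in\bar\Gamma,~\forall p\in\mathcal{P}.
\end{equation}
Strict complementarity at $(\bar x,\bar p)$ implies \eqref{eq:cond}. If $\bar p$ is interior to $\mathcal{P}$, then \eqref{eq:cond} is equivalent to differentiability of $x^*$ at $\bar p$.
\end{cor}
\begin{proof}
The proof is given in the appendix.
\end{proof}

\begin{rmk}
The argument in \cite{sspc} arrives at \eqref{eq:pred_bound} with neither the proviso nor \eqref{eq:cond}. The gap is in \cite[(21)]{sspc}, where $F$ is expanded with a quadratic remainder and a Jacobian taken at the centre of the expansion. Strong semismoothness provides such a remainder only when the Jacobian is taken at the displaced point, as the function $|x|$ at the origin shows.
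\end{rmk}

\section{Examples} \label{ss:examples}
\subsection{An Active Set Change} \label{ss:ex_kink}
Minimize $z^2/2-pz$ subject to $z\leq0$, with $\mathcal{P}=[-1,1]$. All three assumptions hold, $x=(z,v)$, and
\begin{equation*}
F_\gamma=\begin{bmatrix}z-p+v\\-\gamma z+(1-\gamma)v\end{bmatrix},\quad
x^*(p)=\begin{bmatrix}\min(p,0)\\ \max(p,0)\end{bmatrix}.
\end{equation*}
Let $p_{k-1}=0$, $p_k=t\in(0,1]$, and $\Sigma_{k-1}=0$. Since $F_\gamma$ is affine, the predictor returns its root $x_k^-=((1-\gamma)t,\gamma t)$. Hence
\begin{equation} \label{eq:ex}
\|e_k^-\|=\sqrt2\,(1-\gamma)\,t.
\end{equation}

If $x_{k-1}=(-t,0)$, then \eqref{eq:Gamma} forces $\gamma=0$. The left side of \eqref{eq:pred_bound} is $\sqrt2\,t$ and the right side is $(\alpha+\beta+\sigma)t^2$. Without the proviso, the bound therefore fails for small $t$, whatever rule is used to select the Jacobian.

If $x_{k-1}=(0,0)$, then every $\gamma\in[0,1]$ is allowed, and \eqref{eq:ex} takes every value in $[0,\sqrt2\,t]$. For Theorem~\ref{thm:main} to hold with $\sigma t<\sqrt2$, any ball about $x_k^*$ that is contained in $Z_k$ must have radius at most $\sigma t^2$. Our proof caps this radius at $t^2$ (the number $\mu_k^2$ in the appendix), so a restriction of this order is forced by the statement itself.

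\subsection{A Hessian That Is Not Lipschitz} \label{ss:ex_smooth}
Minimize $z^2/2+\frac25|z|^{5/2}$ without constraints. The objective is $\mathcal{C}^2$, strongly convex, and independent of $p$, so it meets the hypotheses printed in \cite{sspc}. The solution is $z=0$. Without regularization, each step in \eqref{eq:pc} maps $z>0$ to
\begin{equation*}
z-\frac{z+z^{3/2}}{1+\frac32z^{1/2}}=\frac{z^{3/2}}{2+3z^{1/2}}.
\end{equation*}
As $x_{k-1}\downarrow0$ we get $x_k^-\downarrow0$ and $|e_k|/|e_k^-|^2\to\infty$. Thus \eqref{eq:corr_bound} fails for every $Z_k$ and $\eta$.

\section{Conclusions} \label{ss:conclusions}
We have derived the SSPC error bounds from Taylor's formula for the smooth pieces of the KKT mapping. Where the sensitivities of the pieces agree, the predictor is second order accurate for all small steps. Where they disagree, it can incur a first order error, and the proviso $x_k^-\in Z_k$ is what excludes such steps.

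Like the original statement, Theorem~\ref{thm:main} concerns one update and does not assert that the proviso is met. Since $Z_k$ may have to shrink near an active set change, a guarantee along an entire trajectory would need a further argument.

\appendix
Fix a reference point $\bar x\in S(\bar p)$, $\bar p\in\mathcal{P}$, and use the notation \eqref{eq:BVM}. The constants in $O(\cdot)$, and the meaning of ``near'' and ``small'', depend on this point but not on the weights or the regularization terms. We need two facts about the smooth pieces.

\begin{prp} \label{prp:properties}
Under Assumptions~\ref{ass:reg} and \ref{ass:smooth}:
\begin{enumerate}
\item The matrices $B_\gamma$, $\gamma\in\bar\Gamma$, have uniformly bounded inverses.
\item If $(x,p)$ is near $(\bar x,\bar p)$ and $\gamma\in\Gamma(x,p)$, then $\gamma\in\bar\Gamma$ and
\begin{multline} \label{eq:taylor}
F(x,p)=B_\gamma(x-\bar x)+V_\gamma(p-\bar p)\\+O(\|x-\bar x\|^2+\|p-\bar p\|^2).
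\end{multline}
\end{enumerate}
\end{prp}
\begin{proof}
\textit{Result 1}: Write $H=\nabla_z^2L$, $G=\nabla_zg$, and $A=\nabla_zc$ at $(\bar x,\bar p)$, and let $A_i$ be the rows of $A$. A vector $(u,y,w)$ in the kernel of $B_\gamma$ satisfies
\begin{gather*}
Hu+G^Ty+A^Tw=0,\quad Gu=0,\\
\gamma_iA_iu=(1-\gamma_i)w_i,\quad i=1,\dots,q.
\end{gather*}
Since $\gamma_i\in[0,1]$, the last equation gives $w_iA_iu\geq0$, so $u^THu=-w^TAu\leq0$. If $\bar v_i>0$, then $\gamma_i=1$ and $A_iu=0$. Hence $u\in\mathcal{K}_+$, and the SSOSC gives $u=0$. If constraint $i$ is inactive, then $\gamma_i=0$ and $w_i=0$. The LICQ applied to $G^Ty+A^Tw=0$ now gives $(y,w)=0$. The inverses are bounded because they are continuous on the compact set $\bar\Gamma$.

\textit{Result 2}: Each $s_i$ that is nonzero at $(\bar x,\bar p)$ keeps its sign nearby, so $\Gamma(x,p)\subseteq\bar\Gamma$. By \eqref{eq:agree}, $F_\gamma(x,p)=F(x,p)$ and $F_\gamma(\bar x,\bar p)=0$. Thus \eqref{eq:taylor} is Taylor's formula for $F_\gamma$.
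\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\textit{One step.} Let $x=\bar x+e$ with $e$ small, let $\gamma\in\Gamma(x,\bar p)$, and put $\hat B=\nabla_xF_\gamma(x,\bar p)+\Sigma$ and $V=\nabla_pF_\gamma(x,\bar p)$, where $\|\Sigma\|\leq\rho\|F(x,\bar p)\|$. By \eqref{eq:taylor}, $F(x,\bar p)=B_\gamma e+O(\|e\|^2)$, so $\Sigma=O(\|e\|)$. Hence $\hat B=B_\gamma+O(\|e\|)$ and $V=V_\gamma+O(\|e\|)$. By Result~1, $\hat B$ is invertible and $\hat B^{-1}=B_\gamma^{-1}+O(\|e\|)$. Multiplying out gives, for every $\Delta p$,
\begin{multline} \label{eq:step}
x-\hat B^{-1}[F(x,\bar p)+V\Delta p]\\=\bar x+M_\gamma\Delta p+O(\|e\|^2+\|e\|\|\Delta p\|).
\end{multline}

\textit{Corrector.} With $(\bar x,\bar p)=(x_k^*,p_k)$, $x=x_k^-$, and $\Delta p=0$, equation \eqref{eq:step} is \eqref{eq:corr_bound}, valid on a ball $Z_k$ about $x_k^*$. We take its radius to be at most $\mu_k^2$, where $\mu_k$ is the smallest nonzero value among the $|s_i(x_k^*,p_k)|$, or $1$ if there is none.

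\textit{Predictor.} Now let $(\bar x,\bar p)=(x^*_{k-1},p_{k-1})$, $d=x_k^*-\bar x$, and $\gamma^*\in\Gamma(x_k^*,p_k)$. By continuity, $d$ is small when $\bar T_{k-1}$ is. Since $F(x_k^*,p_k)=0$, equation \eqref{eq:taylor} gives
\begin{equation*}
d=M_{\gamma^*}\Delta p_k+O(\|d\|^2)+O(\|\Delta p_k\|^2).
\end{equation*}
For small $\bar T_{k-1}$ the middle term has norm at most $\|d\|/2$. Therefore $d=O(\|\Delta p_k\|)$, and
\begin{equation} \label{eq:sol}
x_k^*=\bar x+M_{\gamma^*}\Delta p_k+O(\|\Delta p_k\|^2).
\end{equation}
Let $\bar X_{k-1}$ be a ball on which \eqref{eq:step} holds. Subtracting \eqref{eq:sol} from \eqref{eq:step}, taken with $x=x_{k-1}$ and $\Delta p=\Delta p_k$, yields \eqref{eq:error}.

If the predictor's weight $\gamma$ lies in $\Gamma(x_k^*,p_k)$, choose $\gamma^*=\gamma$; then \eqref{eq:error} is \eqref{eq:pred_bound}. Otherwise, by \eqref{eq:Gamma}, some $s_i$ is nonzero at $(x_k^*,p_k)$ and is zero or of the opposite sign at $(x_{k-1},p_{k-1})$. Since $s$ is locally Lipschitz and $x_k^*-x_{k-1}=d-e_{k-1}$,
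\begin{align*}
\mu_k&\leq|s_i(x_k^*,p_k)-s_i(x_{k-1},p_{k-1})|\\
&=O(\|e_{k-1}\|+\|\Delta p_k\|).
\end{align*}
The proviso $x_k^-\in Z_k$ gives $\|e_k^-\|\leq\mu_k^2$, and \eqref{eq:pred_bound} follows in this case too. \sqr

\subsection{Proof of Corollary~\ref{cor:sharp}}
If \eqref{eq:cond} holds, the linear term in \eqref{eq:error} vanishes, which gives \eqref{eq:pred_bound} without the proviso. Conversely, suppose that \eqref{eq:pred_bound} holds without it. Take $x_{k-1}=\bar x$ and $p_k=\bar p+t(p-\bar p)$, with $p\in\mathcal{P}$ and $t>0$ small; $p_k\in\mathcal{P}$ by convexity. Then $\Sigma_{k-1}=0$, every $\gamma\in\bar\Gamma$ is allowed, and $x_k^-=\bar x+tM_\gamma(p-\bar p)$. Applying \eqref{eq:pred_bound} to two weights, we obtain
\begin{equation*}
t\|(M_\gamma-M_{\gamma'})(p-\bar p)\|\leq2\sigma t^2\|p-\bar p\|^2.
\end{equation*}
Dividing by $t$ and letting $t\downarrow0$ gives \eqref{eq:cond}.

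Under strict complementarity $\bar\Gamma$ has one element, so \eqref{eq:cond} holds. Finally, let $\bar p$ be interior to $\mathcal{P}$. Then \eqref{eq:cond} says that all $M_\gamma$ coincide, in which case \eqref{eq:sol} shows that $x^*$ is differentiable at $\bar p$. Conversely, let $x^*$ be differentiable at $\bar p$ and let $\gamma\in\bar\Gamma$. Each component of $p\mapsto F_\gamma(x^*(p),p)$ is nonnegative and vanishes at $\bar p$, so its derivative there is zero. This reads $B_\gamma\nabla x^*(\bar p)+V_\gamma=0$, and hence every $M_\gamma$ equals $\nabla x^*(\bar p)$. \sqr

\begin{thebibliography}{99}

\bibitem{fiacco} A.~V. Fiacco, ``Sensitivity analysis for nonlinear programming using penalty methods,'' \emph{Math. Program.}, vol.~10, pp.~287--311, 1976.

\bibitem{jittorntrum} K.~Jittorntrum, ``Solution point differentiability without strict complementarity in nonlinear programming,'' \emph{Math. Program. Study}, vol.~21, pp.~127--138, 1984.

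\bibitem{ralph} D.~Ralph and S.~Dempe, ``Directional derivatives of the solution of a parametric nonlinear program,'' \emph{Math. Program.}, vol.~70, pp.~159--172, 1995.

\bibitem{diehl} M.~Diehl, H.~J. Ferreau, and N.~Haverbeke, ``Efficient numerical methods for nonlinear MPC and moving horizon estimation,'' in \emph{Nonlinear Model Predictive Control}, Lecture Notes in Control and Information Sciences, vol.~384, pp.~391--417, Springer, 2009.

\bibitem{zavala} V.~M. Zavala and M.~Anitescu, ``Real-time nonlinear optimization as a generalized equation,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~8, pp.~5444--5467, 2010.

\bibitem{dinh} Q.~T. Dinh, C.~Savorgnan, and M.~Diehl, ``Adjoint-based predictor-corrector sequential convex programming for parametric nonlinear optimization,'' \emph{SIAM J. Optim.}, vol.~22, no.~4, pp.~1258--1284, 2012.

\bibitem{dontchev} A.~L. Dontchev, M.~I. Krastanov, R.~T. Rockafellar, and V.~M. Veliov, ``An Euler--Newton continuation method for tracking solution trajectories of parametric variational inequalities,'' \emph{SIAM J. Control Optim.}, vol.~51, no.~3, pp.~1823--1840, 2013.

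\bibitem{robinson} S.~M. Robinson, ``Strongly regular generalized equations,'' \emph{Math. Oper. Res.}, vol.~5, no.~1, pp.~43--62, 1980.

\bibitem{warmstart} D.~Liao-McPherson, M.~M. Nicotra, A.~L. Dontchev, I.~V. Kolmanovsky, and V.~M. Veliov, ``Sensitivity-based warmstarting for nonlinear model predictive control with polyhedral state and control constraints,'' arXiv:1906.11363, 2019.

\bibitem{nurkanovic} A.~Nurkanovi\'c, A.~Pozharskiy, and M.~Diehl, ``Real-time algorithms for model predictive control of hybrid dynamical systems,'' arXiv:2604.18432, 2026.

\bibitem{sspc} D.~Liao-McPherson, M.~M. Nicotra, and I.~V. Kolmanovsky, ``A semismooth predictor corrector method for real-time constrained parametric optimization with applications in model predictive control,'' in \emph{Proc. 57th IEEE Conf. Decision and Control}, 2018. Equation numbers refer to arXiv:1812.01634.

\bibitem{qijiang} L.~Qi and H.~Jiang, ``Semismooth Karush--Kuhn--Tucker equations and convergence analysis of Newton and quasi-Newton methods for solving these equations,'' \emph{Math. Oper. Res.}, vol.~22, no.~2, pp.~301--325, 1997.

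\bibitem{qisun} L.~Qi and J.~Sun, ``A nonsmooth version of Newton's method,'' \emph{Math. Program.}, vol.~58, pp.~353--367, 1993.

\bibitem{ecc} D.~Liao-McPherson, M.~M. Nicotra, and I.~V. Kolmanovsky, ``A semismooth predictor corrector method for suboptimal model predictive control,'' in \emph{Proc. European Control Conf.}, 2019. arXiv:1905.02684.

\bibitem{kojima} M.~Kojima and S.~Shindo, ``Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations,'' \emph{J. Oper. Res. Soc. Japan}, vol.~29, no.~4, pp.~352--375, 1986.

\bibitem{izmailov} A.~F. Izmailov and M.~V. Solodov, \emph{Newton-Type Methods for Optimization and Variational Problems}. Springer, 2014.

\end{thebibliography}

\end{document}
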